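\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Pens}{\mathscr{P}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}_1}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\diam}{\mathfrak{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Uniform Stability of the\\
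Iterative Proportional Fitting Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deligiannidis, De Bortoli and Doucet proved that the iterates of Sinkhorn's
algorithm are Lipschitz functions of the marginals in the 1-Wasserstein metric,
with a constant that does not depend on the number of iterations. We give a
short, self-contained proof of their theorem, with a smaller constant. The main
step is to apply $\log t\leq t-1$ to the ratio of the two densities being
compared. The stability of Schr\"odinger bridges follows from the same step.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given probability measures $\pi_0,\pi_1$ and a cost $c$, entropy-regularised
Optimal Transport (OT) is the problem
\[
  \inf_{\Pbb\in\T(\pi_0,\pi_1)} \int c\,\rmd\Pbb+\KL(\Pbb|\pi_0\otimes\pi_1).
\]
Here $\T(\pi_0,\pi_1)$ is the set of couplings, $\KL$ is the Kullback--Leibler
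divergence, and the regularisation parameter has been absorbed into $c$. The
minimiser is called the \emph{static Schr\"odinger bridge}. It is usually
computed with the \emph{Iterative Proportional Fitting Procedure} (IPFP), or
Sinkhorn's algorithm, which corrects the two marginals in turn \citep{cuturi}.
In applications the marginals are often known only through samples. One then
wants to know that the resulting error, measured in a metric for which empirical
measures converge, does not build up along the iterations.

The stability of the bridge itself has been studied extensively.
\citet{carlierlaborde} treat marginals with bounded densities, and
\citet{ghosal} prove a qualitative result for weak convergence.
\citet{eckstein} obtain H\"older estimates in Wasserstein metrics. For smooth
costs, \citet{carlierchizat} show through the implicit function theorem that the
potentials are Lipschitz in the 2-Wasserstein metric. See also \citet{chiarini}
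for an approach by semiconcavity and \citet{buet} for a Lipschitz bound in total
variation. These stability estimates compare two limits of the IPFP.

For the iterates, the question was answered by \citet{ddd}, who obtain a
Lipschitz bound in the 1-Wasserstein metric, uniformly in time, for Lipschitz
costs on compact spaces. Theirs is the only proof of this bound that we know of.
They first rescale the potentials to keep them bounded. Following
\citet{franklin} and \citet{chen}, they use the theorem of \citet{birkhoff} to
contract the Hilbert projective metric, and they estimate separately the effect
of changing a marginal. The projective metric ignores multiplicative constants,
so a further argument, by contradiction, is needed to find a point where the two
products of potentials are close. This yields a bound in the supremum norm, and
finally a bound on the measures.

We show here that one inequality can replace these steps. After an update, the
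densities $p$ and $\hat p$ of the two runs both integrate to one in the same
variable. We integrate $p\log(\hat p/p)\leq\hat p-p$ in that variable. The
left-hand side is linear in the differences of the potentials, and the
right-hand side is controlled by the distance between the marginals. The outcome
is a one-sided pointwise bound which, unlike a projective estimate, keeps track
of constants. It gives the contraction, the perturbation estimate and the
supremum bound together; see Lemma~\ref{lem:step}. We need no rescaling and no
contraction theorem. The only result that we quote is the
Kantorovich--Rubinstein formula.

Several ingredients are borrowed. From \citet{ddd} we keep the plan of iterating
a contraction with an error term, the Lipschitz bound on the potentials and the
final splitting against a test function. The facts in Section~\ref{sec:reg} are
standard \citep{csiszar,nutz}, and we include their proofs. The use of
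$\log t\leq t-1$ is that of the usual proof of Gibbs' inequality. Subtracting a
lower bound from a Markov kernel is Doeblin's argument
\citep[Chapter~16]{meyn}. Minorisation and Markov contraction coefficients have
been used in place of the projective metric by \citet{akyildiz}, to prove
convergence of the IPFP for fixed marginals.

\section{Notation}
\label{sec:notation}

If $(\mathsf Z,d_{\mathsf Z})$ is a compact metric space, $\diam_{\mathsf Z}$ is
its diameter and $\Pens(\mathsf Z)$ is the set of its Borel probability
measures. A real function $f$ has supremum norm $\|f\|_\infty$, Lipschitz
constant $\Lip(f)$ and oscillation $\osc(f)=\sup f-\inf f$. The measure with
density $f$ w.r.t.\ $\mu$ is written $f\mu$. We set
$\KL(\mu|\nu)=\int\log(\rmd\mu/\rmd\nu)\,\rmd\mu$ if $\mu\ll\nu$, and
$\KL(\mu|\nu)=+\infty$ otherwise. The 1-Wasserstein metric is
\begin{equation}
  \label{eq:KR}
  \W(\mu,\hat\mu)=\inf_{\gamma\in\T(\mu,\hat\mu)}\int d_{\mathsf Z}\,\rmd\gamma
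  =\sup_{\Lip(F)\leq1}\int F\,\rmd(\mu-\hat\mu),
\end{equation}
where the second equality is the Kantorovich--Rubinstein formula
\citep[Remark~6.5]{villani}. As in \citet{ddd}, a product $\X\times\Y$ carries
the metric $d_\X+d_\Y$, and $\Pbb_0,\Pbb_1$ are the marginals of
$\Pbb\in\Pens(\X\times\Y)$. Taking products of couplings shows that
\begin{equation}
  \label{eq:product}
  \W(\pi_0\otimes\pi_1,\hat\pi_0\otimes\hat\pi_1)
  \leq\W(\pi_0,\hat\pi_0)+\W(\pi_1,\hat\pi_1).
\end{equation}
Functions on $\X$ or on $\Y$ are also regarded as functions on $\X\times\Y$.

\section{Main results}
\label{sec:main}

Fix compact metric spaces $\X,\Y$ and a Lipschitz cost
$c:\X\times\Y\to\mathbb R$. For $\pi_0\in\Pens(\X)$ and $\pi_1\in\Pens(\Y)$, put
\[
  m=\pi_0\otimes\pi_1,\qquad Z=\int\rme^{-c}\,\rmd m,\qquad
  \Qbb=Z^{-1}\rme^{-c}\,m .
\]
The Schr\"odinger bridge $\Pbb^\star$ is the minimiser of $\KL(\cdot|\Qbb)$ over
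$\T(\pi_0,\pi_1)$. The IPFP starts from $\Pbb^0=\Qbb$ and continues with
\begin{equation}
  \label{eq:ipfp}
  \Pbb^{n}=
  \begin{cases}
    \argmin\{\KL(\Pbb|\Pbb^{n-1}):\Pbb_0=\pi_0\}, & n\text{ odd},\\
    \argmin\{\KL(\Pbb|\Pbb^{n-1}):\Pbb_1=\pi_1\}, & n\text{ even},
  \end{cases}
\end{equation}
where $\Pbb$ ranges over $\Pens(\X\times\Y)$. \citet{ddd} take $\rme^{-c}m$ to
be a probability measure, which is the case $Z=1$. The factor $Z^{-1}$ has no
effect on $\Pbb^\star$, or on $\Pbb^n$ for $n\geq1$. Throughout, a hat marks the
objects built from the same cost and a second pair of marginals
$(\hat\pi_0,\hat\pi_1)$.

\begin{theorem}
  \label{thm:main}
  For all $\pi_0,\hat\pi_0\in\Pens(\X)$, all $\pi_1,\hat\pi_1\in\Pens(\Y)$ and
  all $n\geq0$,
  \[
    \W(\Pbb^n,\hat\Pbb^n)\leq C\,\{\W(\pi_0,\hat\pi_0)+\W(\pi_1,\hat\pi_1)\},
  \]
  where
  \[
    C=\rme^{4\osc(c)}\{1+10\Lip(c)(\diam_\X+\diam_\Y)\}.
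  \]
\end{theorem}

The estimate passes to the limit of the algorithm.

\begin{corollary}
  \label{cor:bridge}
  In the same setting and with the same constant,
  \[
    \W(\Pbb^\star,\hat\Pbb^\star)\leq
    C\,\{\W(\pi_0,\hat\pi_0)+\W(\pi_1,\hat\pi_1)\}.
  \]
\end{corollary}

\begin{remark}
  Theorem~3 and Corollary~4 in the arXiv version of \citet{ddd} are these two
  statements with the constant
  $\rme^{17\|c\|_\infty}\{1+15\Lip(c)(\diam_\X+\diam_\Y)\}$. Since
  $4\osc(c)\leq8\|c\|_\infty$, both are recovered in full.
\end{remark}

\section{Proof}
\label{sec:proof}

Section~\ref{sec:reg} writes down the densities of the iterates and bounds them.
Section~\ref{sec:step} contains the main step, a comparison of two densities
normalised in the same variable. We iterate it in Section~\ref{sec:unif} and
integrate against a test function in Section~\ref{sec:wass}. We abbreviate
\[
  L=\Lip(c),\quad D=\diam_\X+\diam_\Y,\quad\theta=\rme^{-2\osc(c)},\quad
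  w=\W(\pi_0,\hat\pi_0)+\W(\pi_1,\hat\pi_1).
\]

\subsection{Regularity of the potentials and densities}
\label{sec:reg}

We list the potentials in a single sequence, with $u_n$ defined on all of $\X$
for odd $n$ and on all of $\Y$ for even $n$. Set $u_{-1}=-\log Z$, $u_0=0$ and,
for $n\geq1$,
\begin{align*}
  u_n(x)&=-\log\int_\Y\rme^{u_{n-1}(y)-c(x,y)}\,\rmd\pi_1(y)&&(n\text{ odd}),\\
  u_n(y)&=-\log\int_\X\rme^{u_{n-1}(x)-c(x,y)}\,\rmd\pi_0(x)&&(n\text{ even}).
\end{align*}
For $n\geq0$ let $p_n=\exp(u_n+u_{n-1}-c)$. Then $p_0m=\Qbb$ and, for $n\geq1$
and every $x$ and $y$,
\begin{equation}
  \label{eq:norm}
  \int_\Y p_n(x,\cdot)\,\rmd\pi_1=1\quad(n\text{ odd}),\qquad
  \int_\X p_n(\cdot,y)\,\rmd\pi_0=1\quad(n\text{ even}).
\end{equation}

\begin{proposition}
  \label{prop:reg}
  For every $n\geq0$ we have $\Pbb^n=p_nm$ and
  \[
    \Lip(u_n)\leq L,\qquad\theta\leq p_n\leq1/\theta,\qquad
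    \Lip(p_n)\leq2L/\theta .
  \]
\end{proposition}

\begin{proof}
  For odd $n\geq1$, comparing the integrands that define $u_n(x)$ and $u_n(x')$
  gives
  \[
    u_n(x)-u_n(x')\leq\sup_{y\in\Y}\{c(x,y)-c(x',y)\}.
  \]
  The even case is symmetric, and $u_{-1},u_0$ are constant. Hence
  $\Lip(u_n)\leq L$ and $\osc(u_n)\leq\osc(c)$ for all $n$. So $\log p_n$ is
  $2L$-Lipschitz, and its oscillation in either variable, with the other fixed,
  is at most $2\osc(c)$. A function of mean one whose logarithm has oscillation
  at most $2\osc(c)$ takes its values in $[\theta,1/\theta]$. This applies to
  $p_0$, and to the sections of $p_n$ in \eqref{eq:norm}. It follows that
  $\Lip(p_n)\leq\|p_n\|_\infty\Lip(\log p_n)\leq2L/\theta$.

  For $n\geq1$ and any $\Pbb\in\Pens(\X\times\Y)$,
  \[
    \KL(\Pbb|p_{n-1}m)=\KL(\Pbb|p_nm)+\int(u_n-u_{n-2})\,\rmd\Pbb .
  \]
  The last integral is constant on the $n$th constraint set in \eqref{eq:ipfp},
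  and $p_nm$ lies in this set by \eqref{eq:norm}. By induction, $p_nm$ is the
  unique minimiser in \eqref{eq:ipfp}.
\end{proof}

\subsection{Comparison of two normalised densities}
\label{sec:step}

\begin{lemma}
  \label{lem:step}
  Let $\nu,\hat\nu\in\Pens(\Y)$, and let
  $p,\hat p:\X\times\Y\to[\theta,+\infty)$ satisfy, for all $x$ and $y$,
  \[
    \int p(x,\cdot)\,\rmd\nu=\int\hat p(x,\cdot)\,\rmd\hat\nu=1,\qquad
    \log\frac{\hat p(x,y)}{p(x,y)}=a(x)+b(y).
  \]
  If $p$, $\hat p$ and $b$ are $\Lambda$-Lipschitz and
  $\Lambda\W(\nu,\hat\nu)\leq\eta$, then
  \[
    \osc(a)\leq(1-\theta)\osc(b)+3\eta,\qquad
    \|\log(\hat p/p)\|_\infty\leq\osc(b)+\eta .
  \]
\end{lemma}

\begin{proof}
  Since $\log t\leq t-1$, we have $(a+b)\,p\leq\hat p-p$. Fix $x$ and integrate
  against $\nu$. The two normalisations and \eqref{eq:KR} give
  \[
    a(x)+\int b\,p(x,\cdot)\,\rmd\nu
    \leq\int\hat p(x,\cdot)\,\rmd\nu-1
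    =\int\hat p(x,\cdot)\,\rmd(\nu-\hat\nu)\leq\eta .
  \]
  The function $p(x,\cdot)-\theta$ is non-negative and has $\nu$-integral
  $1-\theta$. Therefore
  \begin{equation}
    \label{eq:upper}
    \sup a+\theta\int b\,\rmd\nu+(1-\theta)\inf b\leq\eta .
  \end{equation}
  Exchanging $(p,\nu)$ and $(\hat p,\hat\nu)$ changes the signs of $a$ and $b$,
  so that also
  \begin{equation}
    \label{eq:lower}
    \inf a+\theta\int b\,\rmd\hat\nu+(1-\theta)\sup b\geq-\eta .
  \end{equation}
  Subtracting \eqref{eq:lower} from \eqref{eq:upper} proves the first claim,
  because $\theta\int b\,\rmd(\hat\nu-\nu)\leq\eta$. The same two inequalities
  give $-\eta-\sup b\leq a(x)\leq\eta-\inf b$. Adding $b(y)$ proves the second
  claim.
\end{proof}

\subsection{Uniform bounds on the ratio of the densities}
\label{sec:unif}

\begin{proposition}
  \label{prop:ratio}
  For every $n\geq0$ we have $\|\log(\hat p_n/p_n)\|_\infty\leq8Lw/\theta^2$.
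\end{proposition}

\begin{proof}
  Put $\delta_n=\hat u_n-u_n$, so that
  $\log(\hat p_n/p_n)=\delta_n+\delta_{n-1}$. Let $\Lambda=2L/\theta$ and
  $\eta=\Lambda w$. For $n\geq1$, Proposition~\ref{prop:reg} and \eqref{eq:norm}
  allow us to apply Lemma~\ref{lem:step} to $p_n,\hat p_n$ with $a=\delta_n$ and
  $b=\delta_{n-1}$, exchanging the roles of $\X$ and $\Y$ when $n$ is even. We
  obtain
  \[
    \osc(\delta_n)\leq(1-\theta)\osc(\delta_{n-1})+3\eta,\qquad
    \|\log(\hat p_n/p_n)\|_\infty\leq\osc(\delta_{n-1})+\eta .
  \]
  As $\delta_0=0$, the first inequality gives $\osc(\delta_n)\leq3\eta/\theta$
  by induction. The second then gives the bound $4\eta/\theta=8Lw/\theta^2$.

  For $n=0$, \eqref{eq:product} gives
  $\hat p_0/p_0=Z/\hat Z=1+\int\hat p_0\,\rmd(m-\hat m)\leq1+\eta$. Likewise
  $p_0/\hat p_0\leq1+\eta$, so $\|\log(\hat p_0/p_0)\|_\infty\leq\eta$.
\end{proof}

\subsection{From densities to the Wasserstein metric}
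\label{sec:wass}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $F:\X\times\Y\to\mathbb R$ be 1-Lipschitz. After subtracting $\inf F$ we
  may assume that $0\leq F\leq D$. Propositions~\ref{prop:ratio}
  and~\ref{prop:reg} give, respectively,
  \[
    p_n-\hat p_n\leq p_n\log\frac{p_n}{\hat p_n}\leq\frac{8Lw}{\theta^2}\,p_n,
    \qquad\Lip(F\hat p_n)\leq\frac{1+2LD}{\theta}.
  \]
  Since $\int p_n\,\rmd m=1$ and $\W(m,\hat m)\leq w$,
  \begin{align*}
    \int F\,\rmd(\Pbb^n-\hat\Pbb^n)
    &=\int F\,(p_n-\hat p_n)\,\rmd m+\int F\hat p_n\,\rmd(m-\hat m)\\
    &\leq\frac{8LD}{\theta^2}\,w+\frac{1+2LD}{\theta}\,w
    \leq\frac{1+10LD}{\theta^2}\,w=Cw .
  \end{align*}
  The theorem follows from \eqref{eq:KR}.
\end{proof}

The corollary requires the convergence of the IPFP. This is classical
\citep{chen}, and it also follows from Lemma~\ref{lem:step}, as we now show.

\begin{proof}[Proof of Corollary~\ref{cor:bridge}]
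  For $n\geq1$, apply Lemma~\ref{lem:step} to $p_n$ and $p_{n+2}$. They are
  normalised against the same marginal, so we may take $\eta=0$. With
  $v_n=u_{n+2}-u_n$ we get
  \[
    \osc(v_n)\leq(1-\theta)\osc(v_{n-1}),\qquad
    \|\log(p_{n+2}/p_n)\|_\infty\leq\osc(v_{n-1}).
  \]
  These bounds are summable, so $p_{2k}$ and $p_{2k+1}$ converge uniformly to
  positive continuous functions $p$ and $q$. The ratio $q/p$ is the limit of
  $p_{2k+1}/p_{2k}$, which depends only on $x$, and of $p_{2k+1}/p_{2k+2}$,
  which depends only on $y$. It is therefore constant, and equal to one since
  $\int p\,\rmd m=\int q\,\rmd m=1$. Thus $p_n\to p$ uniformly, and
  $pm\in\T(\pi_0,\pi_1)$ by \eqref{eq:norm}.

  For $\Pbb\in\T(\pi_0,\pi_1)$ we have
  \[
    \KL(\Pbb|\Qbb)=\KL(\Pbb|pm)+\log Z
    +\lim_{n\to\infty}\int(u_n+u_{n-1})\,\rmd\Pbb .
  \]
  The integrals depend only on $\pi_0$ and $\pi_1$, so $pm$ is the unique
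  minimiser $\Pbb^\star$. The same argument applies to the second pair of
  marginals. For every 1-Lipschitz $F$, Theorem~\ref{thm:main} now yields
  \[
    \int F\,\rmd(\Pbb^\star-\hat\Pbb^\star)
    =\lim_{n\to\infty}\int F\,\rmd(\Pbb^n-\hat\Pbb^n)\leq Cw .\qedhere
  \]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akyildiz et~al.(2025)]{akyildiz}
Akyildiz, O.~D., Del Moral, P., and M\'iguez, J. (2025).
On the contraction properties of Sinkhorn semigroups. arXiv:2503.09887.

\bibitem[Birkhoff(1957)]{birkhoff}
Birkhoff, G. (1957). Extensions of Jentzsch's theorem.
\emph{Trans. Amer. Math. Soc.}, 85:219--227.

\bibitem[Buet-Golfouse et~al.(2026)]{buet}
Buet-Golfouse, F., Debouchage, A., Pham, L.-T.-N., Ren, Z., and Wang, X. (2026).
Generative transfer for entropic optimal transport with unknown costs.
arXiv:2605.11944.

\bibitem[Carlier et~al.(2022)]{carlierchizat}
Carlier, G., Chizat, L., and Laborde, M. (2022).
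Displacement smoothness of entropic optimal transport. arXiv:2210.00225.

\bibitem[Carlier and Laborde(2020)]{carlierlaborde}
Carlier, G. and Laborde, M. (2020).
A differential approach to the multi-marginal Schr\"odinger system.
\emph{SIAM J. Math. Anal.}, 52(1):709--717.

\bibitem[Chen et~al.(2016)]{chen}
Chen, Y., Georgiou, T., and Pavon, M. (2016).
Entropic and displacement interpolation: a computational approach using the
Hilbert metric. \emph{SIAM J. Appl. Math.}, 76(6):2375--2396.

\bibitem[Chiarini et~al.(2024)]{chiarini}
Chiarini, A., Conforti, G., Greco, G., and Tamanini, L. (2024).
A semiconcavity approach to stability of entropic plans and exponential
convergence of Sinkhorn's algorithm. arXiv:2412.09235.

\bibitem[Csisz\'ar(1975)]{csiszar}
Csisz\'ar, I. (1975).
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Ann. Probab.}, 3(1):146--158.

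\bibitem[Cuturi(2013)]{cuturi}
Cuturi, M. (2013).
Sinkhorn distances: lightspeed computation of optimal transport.
In \emph{Advances in Neural Information Processing Systems 26}.

\bibitem[Deligiannidis et~al.(2024)]{ddd}
Deligiannidis, G., De Bortoli, V., and Doucet, A. (2024).
Quantitative uniform stability of the iterative proportional fitting procedure.
\emph{Ann. Appl. Probab.}, 34(1A):501--516. arXiv:2108.08129.

\bibitem[Eckstein and Nutz(2022)]{eckstein}
Eckstein, S. and Nutz, M. (2022).
Quantitative stability of regularized optimal transport and convergence of
Sinkhorn's algorithm. \emph{SIAM J. Math. Anal.}, 54(6):5922--5948.

\bibitem[Franklin and Lorenz(1989)]{franklin}
Franklin, J. and Lorenz, J. (1989).
On the scaling of multidimensional matrices.
\emph{Linear Algebra Appl.}, 114/115:717--735.

\bibitem[Ghosal et~al.(2022)]{ghosal}
Ghosal, P., Nutz, M., and Bernton, E. (2022).
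Stability of entropic optimal transport and Schr\"odinger bridges.
\emph{J. Funct. Anal.}, 283(9):109622.

\bibitem[Meyn and Tweedie(2009)]{meyn}
Meyn, S. and Tweedie, R.~L. (2009).
\emph{Markov Chains and Stochastic Stability}, 2nd edition.
Cambridge University Press.

\bibitem[Nutz(2022)]{nutz}
Nutz, M. (2022). \emph{Introduction to Entropic Optimal Transport}.
Lecture notes, Columbia University.

\bibitem[Villani(2009)]{villani}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\end{document}
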